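# Lossless Complementarity Reformulations of Polyhedral Equilibrium Constraints Exist Exactly for Simple Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimization problems constrained by a variational inequality over a convex polyhedron $P$. A reformulation describes the graph of the normal cone mapping of $P$ by continuously differentiable equations, inequalities and complementarity constraints. It may use any finite number of auxiliary variables, but does not depend on the other problem data. We call it lossless if it preserves the generalized Guignard constraint qualification and creates no new M-stationary points. We prove that a lossless reformulation exists if and only if $P$ is simple. The same condition characterizes the existence of a reformulation that preserves the generalized Mangasarian–Fromovitz constraint qualification. For the $\ell_1$ ball in $\mathbb R^n$, $n\ge3$, any $n-2$ affine reformulations have a false M-stationary point in common, for a suitable linear objective and suitable values of their auxiliary variables.

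**Key Words.** disjunctive programs, mathematical programs with equilibrium constraints, M-stationarity, Guignard constraint qualification, simple polyhedra.

## 1 Introduction

Flegel, Kanzow and Outrata [6] proved that local minimizers are M-stationary under a Guignard-type constraint qualification. They gave this result first for disjunctive programs [6, Theorem 3.1], and then, as an explicit sign rule for the multipliers, for programs with complementarity constraints [6, Theorem 4.3]. Between these two classes lie programs with an equilibrium constraint
$$0\in\varphi(z)+N_P(y),$$
where $y$ is part of the variable $z$ and $P$ is a convex polyhedron. This constraint is disjunctive, since it says that $(y,-\varphi(z))\in\operatorname{gph}N_P$. It can also be rewritten with complementarity constraints, most commonly through the KKT system. We ask how far the complementarity theorem can be extended by such rewriting without losing any of the strength of the disjunctive theorem.

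The KKT system has known defects when the lower-level constraints violate the linear independence constraint qualification (LICQ). Dempe and Dutta [4] showed that it can create local minimizers. Gfrerer and Ye [7] showed that the usual constraint qualifications for complementarity constraints can fail. Closest to our subject, Adam, Henrion and Outrata [1] compared the M-stationarity and calmness conditions of the original and the KKT form, and Benko and Mehlitz [2] extended the comparison to general implicit variables. These papers examine a given reformulation. They leave room for a better one, based for instance on the extreme rays of the tangent cones, on an extended formulation of $P$, or on a max-min formula for the projection onto $P$.

Our main result, Theorem 4.6, covers all continuously differentiable reformulations of $\operatorname{gph}N_P$ at once. If $P$ is simple, the KKT system of a nonredundant description loses nothing. This is the familiar LICQ case. If $P$ is not simple, every reformulation either destroys the Guignard condition or creates a false M-stationary point, and it does so for a program with affine data. Every reformulation then also destroys the Mangasarian–Fromovitz condition for some program.

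Testing stationarity in a bounded number of affine reformulations does not repair the loss. By Theorem 5.1, at least $n-1$ of them are needed at a vertex of the $\ell_1$ ball in $\mathbb R^n$. On the other hand, finitely many always suffice at the origin if $P$ is a cone.

The proofs start from an idea of Harder [8], who showed by a topological argument that one of the two half-axes distinguishing M-stationarity from strong stationarity may be dropped at each biactive pair. We make this choice so as to fit a prescribed feasible direction, and then follow descent directions continuously while the objective varies. Complementarity constraints always permit such a continuation. A nonsimple polyhedron does not.

Section 2 fixes the definitions. Section 3 proves the continuation theorem, and Section 4 applies it to variational inequalities. Section 5 treats families of reformulations, and Section 6 lists what remains open.

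We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. The norm is Euclidean, $e_i$ is the $i$-th unit vector, and $K^\circ$ is the polar cone of $K$. A *polyhedral set* is a finite union of convex polyhedra.

## 2 Preliminaries

We denote the contingent, Fréchet normal and limiting normal cones to a closed set $A$ by $T_A$, $\hat N_A$ and $N_A$, see [11]. If $A$ is a cone, then $\hat N_A(x)\subseteq N_A(x)\subseteq N_A(0)$. If $A$ is polyhedral, it coincides with $x+T_A(x)$ near $x$. In that case $N_A(x)=N_{T_A(x)}(0)$, and $q\in\hat N_A(x)$ holds if and only if $x$ is a local maximizer of $q^T(\cdot)$ on $A$.

**Definition 2.1** *Let $z$ be feasible for the problem of minimizing $f(z)$ subject to $\Phi(z)\in A$, with continuously differentiable $f$ and $\Phi$.*

*(a) The point $z$ is* M-stationary *if $0\in\nabla f(z)+\nabla\Phi(z)^TN_A(\Phi(z))$.*

*(b) The* generalized Guignard constraint qualification (GGCQ) *holds at $z$ if $T_{\Phi^{-1}(A)}(z)$ has the same polar as the linearized cone $\{h\mid\nabla\Phi(z)h\in T_A(\Phi(z))\}$.*

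*(c) The* generalized Mangasarian–Fromovitz constraint qualification (GMFCQ) *holds at $z$ if $\nabla\Phi(z)^T\lambda=0$ and $\lambda\in N_A(\Phi(z))$ imply $\lambda=0$.*

The two cones in (b) are equal under GMFCQ [6, (14)]. They are also equal if $\Phi$ is affine and $A$ is polyhedral.

**Theorem 2.2** ([6, Theorem 3.1]) *If $A$ is polyhedral, every local minimizer satisfying GGCQ is M-stationary.*

Now fix a polyhedral set $\Lambda\subseteq\mathbb R^m$ and consider all programs
$$\text{minimize } f(z)\quad\text{subject to}\quad F(z)\in\Lambda,\quad g(z)\le0 \tag{1}$$
with continuously differentiable data. The inequalities may be absent. Let
$$C:=\{(a,b)\in\mathbb R^2_+\mid ab=0\},\qquad\text{so that}\qquad N_C(0)=\mathbb R^2_-\cup C .$$

**Definition 2.3** *A* reformulation *of $\Lambda$ consists of a finite product $D$ of copies of $\mathbb R_-$, $\{0\}$ and $C$, and a continuously differentiable mapping $R$ on $\mathbb R^m\times\mathbb R^s$, such that*
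$$\Lambda=\{x\mid R(x,w)\in D\text{ for some }w\in\mathbb R^s\}.$$
*It is called* affine *if $R$ is affine.*

A reformulation turns (1) into the program with complementarity constraints
$$\text{minimize } f(z)\quad\text{subject to}\quad R(F(z),w)\in D,\quad g(z)\le0. \tag{2}$$
For (2), Definition 2.1 gives the usual M-stationarity conditions, and GGCQ is the condition called MPEC-GCQ in [6].

**Definition 2.4** *A reformulation is* lossless *if, for every program (1) and every feasible point $(z,w)$ of (2),*

*(a) GGCQ for (1) at $z$ implies GGCQ for (2) at $(z,w)$, and*

*(b) M-stationarity of $(z,w)$ for (2) implies M-stationarity of $z$ for (1).*

*It* preserves GMFCQ *if (a) holds with GMFCQ in place of GGCQ.*

Conditions (a) and (b) are the two steps by which one would deduce Theorem 2.2 for (1) from its complementarity version for (2).

We need two classical consequences of Brouwer's theorem.

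**Theorem 2.5** *(a) (Browder [3]) Let $\mathbb B$ be a closed Euclidean ball and let $\Psi:[a,b]\times\mathbb B\to\mathbb B$ be continuous. Then $\{(t,\mu)\mid\Psi(t,\mu)=\mu\}$ has a connected subset that meets both $\{a\}\times\mathbb B$ and $\{b\}\times\mathbb B$.*

*(b) (Poincaré–Miranda, see [10]) A continuous mapping $h:[-1,1]^k\to\mathbb R^k$ has a zero if, for each $i$, $h_i\le0$ on the facet $t_i=-1$ and $h_i\ge0$ on the facet $t_i=1$.*

## 3 The Linearized Reformulation

The first order information in a reformulation has the following form.

**Definition 3.1** *A* linear model *consists of a cone $E=E_0\times C^l\subseteq\mathbb R^N$, where $E_0$ is a convex polyhedral cone, and matrices $B\in\mathbb R^{r\times N}$ and $\Pi\in\mathbb R^{m\times N}$. We associate with it the cones*
$$L:=\{\Pi p\mid p\in E,\ Bp=0\},\qquad M:=\{q\mid\Pi^Tq\in N_E(0)+\operatorname{range}B^T\}.$$

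Here $N_E(0)=E_0^\circ\times(\mathbb R^2_-\cup C)^l$. Both $L$ and $M$ are polyhedral, hence closed.

Given a reformulation and a point with $R(\bar x,\bar w)\in D$, put $D':=T_D(R(\bar x,\bar w))$. This is a product of copies of $\mathbb R$, $\mathbb R_-$, $\{0\}$ and $C$. The *model at $(\bar x,\bar w)$* is given, up to the order of the coordinates, by
$$E=\mathbb R^m\times\mathbb R^s\times D',\qquad B(d,e,\zeta)=\nabla_xR\,d+\nabla_wR\,e-\zeta,\qquad\Pi(d,e,\zeta)=d,$$
with derivatives taken at $(\bar x,\bar w)$. For this model,
$$\begin{aligned}L&=\{d\mid\nabla_xR\,d+\nabla_wR\,e\in D'\text{ for some }e\},\\ M&=\{\nabla_xR^T\lambda\mid\lambda\in N_{D'}(0),\ \nabla_wR^T\lambda=0\}.\end{aligned}\tag{3}$$

To interpret $M$, consider the program
$$\text{minimize } -q^Tx\quad\text{subject to}\quad x\in\Lambda. \tag{4}$$
The point $\bar x$ is M-stationary for (4) if and only if $q\in N_\Lambda(\bar x)$. The point $(\bar x,\bar w)$ is M-stationary for the reformulated program if and only if $q\in M$. Thus every $q\in M\setminus N_\Lambda(\bar x)$ produces a *false* M-stationary point.

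**Lemma 3.2** *(a) In every linear model, $\hat N_L(d)\subseteq M$ for all $d\in L$.*

*(b) Suppose that the model at $(\bar x,\bar w)$ has a vector $v\in L\setminus T_\Lambda(\bar x)$. Let $F(z)=\bar x+zv$, $z\in\mathbb R$, with $g$ absent. Then GGCQ holds for (1) at $0$ and fails for (2) at $(0,\bar w)$.*

*(c) Let the reformulation be affine, and let $\bar x\in\Lambda$ and $v\in T_\Lambda(\bar x)$. Then there is a $\bar w$ with $R(\bar x,\bar w)\in D$ whose model satisfies $v\in L\subseteq T_\Lambda(\bar x)$.*

**Proof.** (a) Let $q\in\hat N_L(d)$ and $d=\Pi p$ with $p\in E$, $Bp=0$. Then $p$ is a local minimizer of $-q^T\Pi p$ subject to $(p,Bp)\in E\times\{0\}$. The constraint mapping is linear, so Theorem 2.2 gives $\Pi^Tq\in N_E(p)+\operatorname{range}B^T$. Since $N_E(p)\subseteq N_E(0)$, we have $q\in M$.

(b) GGCQ holds for (1) because $F$ is affine. Since $F(z)\notin\Lambda$ for small $z>0$, the vector $(1,0)$ is polar to the contingent cone of the feasible set of (2). It is not polar to the linearized cone, which contains a vector $(1,e)$ by (3).

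(c) The set $R^{-1}(D)$ is a finite union of convex polyhedra. One of them, $Q$, contains points $(\bar x+t_kv,w^k)$ with $t_k\searrow0$. The projection of $Q$ to $\mathbb R^m$ is closed, so $Q$ also contains a point $(\bar x,\bar w)$. Then $(t_1v,w^1-\bar w)$ is a feasible direction at this point, and hence $v\in L$. Since $R$ is affine, every linearized direction is feasible, which gives $L\subseteq T_\Lambda(\bar x)$. □

We next assign to each multiplier $\lambda\notin N_E(0)$ a direction in $E$ along which it increases, and deform this assignment into a prescribed constant direction.

**Lemma 3.3** *Let $\bar p\in E$ with $\|\bar p\|=1$. There are vectors $Y_\theta(\lambda)\in E$, depending continuously on $(\theta,\lambda)\in[0,1]\times\mathbb R^N$, such that $Y_1(\lambda)=\bar p$ and*
$$\|Y_0(\lambda)\|\ge\operatorname{dist}(\lambda,N_E(0)), \tag{5}$$
$$\|Y_\theta(\lambda)\|\le\theta+(1-\theta)\|Y_0(\lambda)\|, \tag{6}$$
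$$\lambda^TY_\theta(\lambda)\ge\theta\,\lambda^T\bar p+(1-\theta)\|Y_0(\lambda)\|^2. \tag{7}$$

**Proof.** After exchanging the two coordinates in some of the factors $C$, we have
$$\bar p=\big(\bar p_0,(\bar z_1,0),\dots,(\bar z_l,0)\big),\qquad\bar z_i\ge0.$$
Write $\lambda=(\lambda_0,(\alpha_1,\beta_1),\dots,(\alpha_l,\beta_l))$ accordingly. Let $\pi$ be the Euclidean projection onto $E_0$, and put
$$\gamma(z):=(z^+,z^-)\in C,\qquad\omega_i:=\alpha_i^+-\min\{\alpha_i^-,\beta_i^+\}.$$
Define $Y_\theta(\lambda)$ to have the components
$$\theta\bar p_0+(1-\theta)\pi(\lambda_0)\qquad\text{and}\qquad\gamma\big(\theta\bar z_i+(1-\theta)\omega_i\big),\quad i=1,\dots,l.$$

We have $\|\pi(\lambda_0)\|=\operatorname{dist}(\lambda_0,E_0^\circ)$. Moreover, $|\omega_i|$ is the distance from $(\alpha_i,\beta_i)$ to $\mathbb R_-^2\cup(\{0\}\times\mathbb R)$, which is a subset of $N_C(0)$. Since $\|\gamma(z)\|=|z|$, this proves (5), and the triangle inequality gives (6).

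We check (7) factor by factor. For $E_0$ it follows from $\lambda_0^T\pi(\lambda_0)=\|\pi(\lambda_0)\|^2$. For the $i$-th factor $C$, put $\psi(z):=\alpha_iz^++\beta_iz^-$. We must show that
$$\psi\big(\theta\bar z_i+(1-\theta)\omega_i\big)-\psi(\theta\bar z_i)\ge(1-\theta)\omega_i^2 .$$
If $\alpha_i>0$, then $\omega_i=\alpha_i$, both arguments are nonnegative, and equality holds. If $\alpha_i<0<\beta_i$, then both slopes $\alpha_i$ and $-\beta_i$ of $\psi$ are at most $\omega_i<0$, and the inequality follows. In all other cases $\omega_i=0$. □

This leads to the continuation theorem. In its statement, the hyperplane $s_t^\perp$ splits the descent directions of $-q_t$ into two classes, and a fixed direction $v$ changes its class between $t=0$ and $t=1$.

**Theorem 3.4** *Let a linear model, a vector $v\in L$, and continuous paths $q_t,s_t\in\mathbb R^m$, $t\in[0,1]$, be given. Assume that*

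*(a) $s_t^Td\ne0$ whenever $d\in L$ and $q_t^Td>0$;*

*(b) $q_0^Tv>0$, $q_1^Tv>0$, and $s_0^Tv>0>s_1^Tv$.*

*Then $q_t\in M$ for some $t$.*

**Proof.** Suppose not. After scaling $v$, we have $v=\Pi\bar p$ with $\bar p\in E$, $B\bar p=0$ and $\|\bar p\|=1$. Put $c_t:=\Pi^Tq_t$. The set $N_E(0)+\operatorname{range}B^T$ is closed and contains no $c_t$. Hence there is a $\delta>0$ such that
$$\operatorname{dist}(c_t-B^T\mu,N_E(0))\ge\delta\quad\text{for all }t\text{ and }\mu,\qquad q_0^Tv\ge\delta,\qquad q_1^Tv\ge\delta .$$

Extend the paths to $[-1,2]$ by keeping them constant on $[-1,0]$ and on $[1,2]$. For $t\in[-1,2]$ and $\mu\in\mathbb R^r$, let
$$\theta:=\operatorname{dist}(t,[0,1]),\qquad\lambda:=c_t-B^T\mu .$$
If $\theta>0$, then $\lambda^T\bar p=q_t^Tv\ge\delta$. So (5)–(7) give
$$\lambda^TY_\theta(\lambda)\ge\delta\big(\theta+(1-\theta)\|Y_0(\lambda)\|\big)\ge\delta\|Y_\theta(\lambda)\|,$$
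and the middle term is positive. Therefore
$$p(t,\mu):=Y_\theta(\lambda)/\|Y_\theta(\lambda)\|\in E$$
is well defined and continuous. It satisfies
$$(c_t-B^T\mu)^Tp(t,\mu)\ge\delta,\qquad p(-1,\mu)=p(2,\mu)=\bar p. \tag{8}$$

For $\varepsilon>0$, apply Theorem 2.5(a) to $\Psi(t,\mu):=Bp(t,\mu)/\varepsilon$ on the ball of radius $1+\|B\|/\varepsilon$ about the origin. By (b) and (8), the function $s_t^T\Pi p(t,\mu)$ is positive for $t=-1$ and negative for $t=2$. It therefore vanishes at a point $(t_\varepsilon,\mu_\varepsilon)$ of the connected set of fixed points.

Put $p_\varepsilon:=p(t_\varepsilon,\mu_\varepsilon)$. Inserting $\mu_\varepsilon=Bp_\varepsilon/\varepsilon$ in (8), we obtain
$$\delta+\|Bp_\varepsilon\|^2/\varepsilon\le c_{t_\varepsilon}^Tp_\varepsilon\le\max_t\|c_t\| .$$
Let $(t,p)$ be an accumulation point of $(t_\varepsilon,p_\varepsilon)$ as $\varepsilon\searrow0$. Then $p\in E$ and $Bp=0$. The vector $d=\Pi p\in L$ satisfies $q_t^Td\ge\delta$ and $s_t^Td=0$, contrary to (a). □

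No rank assumption on $B$ was used. The theorem therefore applies to arbitrarily degenerate reformulations.

## 4 Application to Variational Inequalities

For a convex polyhedral cone $K\subseteq\mathbb R^n$, let
$$\Gamma_K:=\operatorname{gph}N_K=\{(y,u)\in K\times K^\circ\mid y^Tu=0\}.$$
This set is the union of the $n$-dimensional *components* $\Sigma_G:=G\times(K^\circ\cap G^\perp)$, where $G$ runs through the faces of $K$.

We use two facts from [5]. First, if $P$ is a convex polyhedron, then $\operatorname{gph}N_P$ coincides near any of its points $(\bar y,\bar u)$ with $(\bar y,\bar u)+\Gamma_K$, where $K=T_P(\bar y)\cap\bar u^\perp$ is the *critical cone*. Second,
$$N_{\Gamma_K}(0)=\bigcup_{G_2\subseteq G_1}(G_1-G_2)^\circ\times(G_1-G_2), \tag{9}$$
where $G_1$ and $G_2$ are faces of $K$.

Let $V$ be the orthogonal complement of the lineality space $K\cap(-K)$ in $\operatorname{span}K$. The cone $K\cap V$ is pointed and full-dimensional in $V$. We call $K$ *simplicial* if $K\cap V$ is generated by linearly independent vectors, and $P$ *simple* if all its tangent cones are simplicial. A simple polyhedron has a description satisfying LICQ everywhere: take independent equations for its affine hull and one inequality for each facet.

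Up to and including Proposition 4.4, $K$ is pointed and full-dimensional. Let $\mathcal Y$ and $\mathcal A$ contain one generator of each extreme ray of $K$ and of $K^\circ$, respectively. A pair $(y,a)\in\mathcal Y\times\mathcal A$ is *incident* if $a^Ty=0$. Our objectives will come from the open set
$$W:=\big\{(\xi,\eta)\ \big|\ \xi\notin K^\circ,\ \eta\notin K,\ \min\{\xi^Ty,\eta^Ta\}<0\text{ for all incident pairs }(y,a)\big\}.$$

**Lemma 4.1** *(a) $W\cap N_{\Gamma_K}(0)=\emptyset$.*

*(b) Let a linear model satisfy $L\subseteq\Gamma_K$, and let $(y,a)\in L$. Then $M$ meets every continuous path $(\xi_t,\eta_t)$, $t\in[0,1]$, in $W$ with*
$$\xi_0^Ty>|\eta_0^Ta|\qquad\text{and}\qquad\eta_1^Ta>|\xi_1^Ty|. \tag{10}$$

**Proof.** (a) Let $(\xi,\eta)$ belong to the set in (9) with index $(G_1,G_2)$. If $G_1=K$, then $\xi\in K^\circ$. If $G_2=\{0\}$, then $\eta\in K$. Otherwise there are $y\in\mathcal Y\cap G_2$ and $a\in\mathcal A\cap G_1^\perp$. They are incident and satisfy $\xi^Ty=\eta^Ta=0$. In each case $(\xi,\eta)\notin W$.

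(b) We apply Theorem 3.4 with $v=(y,a)$, $q_t=(\xi_t,\eta_t)$ and $s_t=(\xi_t,-\eta_t)$. Its assumption (b) is (10).

If its assumption (a) failed, some $(\tilde y,\tilde u)\in\Gamma_K$ would satisfy $\xi_t^T\tilde y=\eta_t^T\tilde u>0$. Write $\tilde y$ and $\tilde u$ as combinations of elements of $\mathcal Y$ and $\mathcal A$ with positive coefficients. These combinations contain generators $y'$ and $a'$ with $\xi_t^Ty'>0$ and $\eta_t^Ta'>0$. All products between $\mathcal Y$ and $\mathcal A$ are nonpositive, so $\tilde y^T\tilde u=0$ forces $(y',a')$ to be incident. This contradicts $q_t\in W$. □

**Lemma 4.2** *If $K$ is not simplicial, there are an incident pair $(y,a)$ and a path in $W$ satisfying (10).*

**Proof.** Form the bipartite graph on $\mathcal Y$ and $\mathcal A$ whose edges are the nonincident pairs. It has no isolated vertex. We claim that it contains a path $y,a',y',a$ whose ends are not adjacent, that is,
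$$a'^Ty<0,\qquad a'^Ty'<0,\qquad a^Ty'<0,\qquad a^Ty=0. \tag{11}$$

Otherwise every connected component of the graph is complete bipartite. An extreme ray is determined by the facets containing it, so each connected component then contains exactly one element of $\mathcal Y$. Hence, for each $y\in\mathcal Y$, some $a\in\mathcal A$ is orthogonal to all elements of $\mathcal Y$ except $y$. This makes $\mathcal Y$ linearly independent, a contradiction.

Choose $\xi$ positive on $y'$ and negative on all other elements of $\mathcal Y$, by slightly perturbing a functional that exposes the ray of $y'$. Likewise choose $\eta$ positive on $a'$ and negative on all other elements of $\mathcal A$.

For $\rho\ge0$, the vector $\xi-\rho a'$ is positive on $y'$ and negative on every element of $\mathcal Y$ incident with $a'$. Thus $(\xi-\rho a',\eta)\in W$. By symmetry, $(\xi,\eta-\rho y')\in W$. So the polygonal path
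$$(\xi-\rho a',\eta)\ \longrightarrow\ (\xi,\eta)\ \longrightarrow\ (\xi,\eta-\rho y')$$
lies in $W$. By (11), it satisfies (10) for large $\rho$. □

The pair $(y,a)$ might not belong to $L$. The next lemma covers this case.

**Lemma 4.3** *If a linear model satisfies $L\subsetneq\Gamma_K$, then $M\not\subseteq N_{\Gamma_K}(0)$.*

**Proof.** By Moreau's decomposition, $(y,u)\mapsto y+u$ is a homeomorphism from $\Gamma_K$ onto $\mathbb R^n$. The same formula defines an isomorphism from $\operatorname{span}\Sigma_G=\operatorname{span}G\times G^\perp$ onto $\mathbb R^n$. Let $\tilde L\ne\mathbb R^n$ be the image of $L$. Choose a finite arrangement of hyperplanes such that $\tilde L$ and the images of all components are unions of its relatively open cells.

If $\tilde L$ contains no $n$-dimensional cell, take a point in a cell of $\tilde L$ of largest dimension. Otherwise, since $\tilde L$ is closed, it contains some but not all of the $n$-dimensional cells. Then there are two adjacent ones, exactly one of which lies in $\tilde L$, and we take a point in the $(n-1)$-dimensional cell between them.

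Let $d\in L$ correspond to the chosen point. For some face $G$, the cone $T_L(d)$ is a proper subspace of $\operatorname{span}\Sigma_G$ in the first case and a half-space of it in the second. In both cases, Lemma 3.2(a) gives a nonzero $\nu\in\operatorname{span}\Sigma_G$ with
$$\Sigma_G^\perp+\mathbb R_+\nu\subseteq\hat N_L(d)\subseteq M. \tag{12}$$

Take $(y,u)$ in the relative interior of $\Sigma_G$, and put
$$q:=(-u,-y)\in G^\perp\times\operatorname{span}G=\Sigma_G^\perp .$$
Suppose that $q$ belongs to the set in (9) with index $(G_1,G_2)$. Then $-u\in G_1^\circ$, so $G_1\subseteq K\cap u^\perp=G$. Also $y+y_1\in G_2$ for some $y_1\in G_1$. Since $G_2$ is a face, it contains $y$ and hence $G$. Therefore $G_1=G_2=G$, and the set in question is $\Sigma_G^\perp$.

The other sets in (9) are closed and finite in number. So $N_{\Gamma_K}(0)$ coincides with $\Sigma_G^\perp$ near $q$. By (12), $q+\varepsilon\nu\in M\setminus N_{\Gamma_K}(0)$ for small $\varepsilon>0$. □

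**Proposition 4.4** *If $K$ is not simplicial, every linear model with $L\subseteq\Gamma_K$ satisfies $M\not\subseteq N_{\Gamma_K}(0)$.*

**Proof.** Use Lemma 4.3 if $L\ne\Gamma_K$, and Lemmas 4.1 and 4.2 if $L=\Gamma_K$. □

We can now return to reformulations.

**Theorem 4.5** *Let $P$ be a convex polyhedron, and let $\bar x\in\Lambda:=\operatorname{gph}N_P$ be a point whose critical cone is not simplicial. For every reformulation of $\Lambda$ and every $\bar w$ with $R(\bar x,\bar w)\in D$, at least one of the following holds.*

*(a) For some affine $F:\mathbb R\to\mathbb R^{2n}$ with $F(0)=\bar x$, and with $g$ absent, GGCQ holds for (1) at $0$ but fails for (2) at $(0,\bar w)$.*

*(b) For some $q$, the point $\bar x$ is not M-stationary for (4), but $(\bar x,\bar w)$ is M-stationary for the reformulated program.*

*Statement (b) holds whenever $R$ is affine or the system $R(x,w)\in D$ satisfies GMFCQ at $(\bar x,\bar w)$.*

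**Proof.** Let $K$ be the critical cone, so that $T_\Lambda(\bar x)=\Gamma_K$, and consider the model at $(\bar x,\bar w)$. If $L\not\subseteq\Gamma_K$, then (a) holds by Lemma 3.2(b). Under either of the last two assumptions, the linearized cone of $R^{-1}(D)$ equals its contingent cone, so $L\subseteq\Gamma_K$. It thus remains to derive (b) from $L\subseteq\Gamma_K$.

With $V$ as above, put $K_0:=K\cap V$ and form $\Gamma_{K_0}$ in $V\times V$. Then $\Gamma_K$ is the sum of $\Gamma_{K_0}$ and the subspace $(K\cap(-K))\times K^\perp$, which is orthogonal to $V\times V$. Consequently
$$N_{\Gamma_K}(0)\cap(V\times V)=N_{\Gamma_{K_0}}(0),$$
where the right-hand side is computed in $V\times V$.

Let $J$ be the orthogonal projection onto $V\times V$. Replacing $\Pi$ by $J\Pi$ gives a linear model with the cones $JL\subseteq\Gamma_{K_0}$ and $M\cap(V\times V)$. Proposition 4.4, applied to $K_0$, yields a vector $q\in M$ outside $N_{\Gamma_K}(0)=N_\Lambda(\bar x)$. □

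Alternative (a) cannot be omitted. For a cone $P=K$, the description $y\in K$, $u\in K^\circ$, $y^Tu=0$ uses only smooth equations and inequalities. It has $M=K^\circ\times K$ at the origin, so (b) does not occur there.

The program in (b), on the other hand, has a very regular lower level. In the variables $y$ and $z=y+u$, its constraint says that $y$ is the Euclidean projection of $z$ onto $P$.

**Theorem 4.6** *For a nonempty convex polyhedron $P$, the following statements are equivalent.*

*(a) $P$ is simple.*

*(b) $\operatorname{gph}N_P$ has a lossless reformulation.*

*(c) $\operatorname{gph}N_P$ has a reformulation that preserves GMFCQ.*

**Proof.** Put $\Lambda:=\operatorname{gph}N_P$. If $P$ is not simple, Theorem 4.5 applies at some point $\bar x=(\bar y,0)$ and rules out (b).

Suppose that (c) holds nevertheless. Program (4) satisfies GMFCQ, hence so does the system $R(x,w)\in D$. Theorem 4.5 then gives a vector $q\in M\setminus N_\Lambda(\bar x)$. The constraints
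$$x\in\Lambda,\qquad-q^T(x-\bar x)\le0$$
satisfy GMFCQ at $\bar x$, because $q\notin N_\Lambda(\bar x)$. Their reformulation does not: combine the multiplier representing $q$ in (3) with the multiplier $1$ for the inequality. This is a contradiction.

Conversely, let $P$ be simple. Describe it by inequalities $a_i^Ty\le b_i$, $i\in I$, and equations $a_i^Ty=b_i$, $i\in I'$, which satisfy LICQ everywhere. Take as reformulation the KKT system
$$u-\sum_{i\in I\cup I'}w_ia_i=0,\qquad b_i-a_i^Ty=0\ \ (i\in I'),\qquad(b_i-a_i^Ty,\ w_i)\in C\ \ (i\in I).$$
Fix a solution $(\bar x,\bar w)$. For $x=(y,u)$ near $\bar x$, the $w_i$ of the constraints inactive at $\bar y$ vanish, and the others are linear functions of $u$ by LICQ. So there is a matrix $S$ such that the solution set is locally $\{(x,Sx)\mid x\in\Lambda\}$. Since the system is affine,
$$\{(d,e)\mid\nabla R\,(d,e)\in D'\}=\{(d,Sd)\mid d\in T_\Lambda(\bar x)\}. \tag{13}$$

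Let $\bar z$ be feasible for (1) with $F(\bar z)=\bar x$. Locally, the feasible set of (2) is the graph of $SF$ over that of (1). Together with (13), this shows that the contingent and linearized cones of (2) are the images of those of (1) under $h\mapsto(h,S\nabla F(\bar z)h)$. Hence GGCQ is preserved.

Next let $q\in M$ be represented by $\lambda$ as in (3). Inspection of the factors of $D'$ shows that $\lambda\in\hat N_{D'}(\zeta)$ for some $\zeta\in D'$. The rows of $\nabla R$ that do not belong to a factor $\mathbb R$ of $D'$ are linearly independent by LICQ, and $\lambda$ vanishes on the other rows. Changing $\zeta$ in those other rows if necessary, we may assume by (13) that $\zeta=\nabla R\,(d,Sd)$ with $d\in T_\Lambda(\bar x)$. For $d'\in T_\Lambda(\bar x)$ near $d$,
$$q^T(d'-d)=\lambda^T\big(\nabla R\,(d',Sd')-\zeta\big)\le0 .$$
Thus $q\in\hat N_{T_\Lambda(\bar x)}(d)\subseteq N_\Lambda(\bar x)$. So every M-stationarity multiplier for (2) yields one for (1), and (b) follows.

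Finally, suppose that (1) satisfies GMFCQ at $\bar z$, and consider a multiplier for (2) as in Definition 2.1(c). Since $M\subseteq N_\Lambda(\bar x)$, both the associated vector $q$ and the multiplier of $g$ vanish. Then $\nabla R^T\lambda=(q,0)=0$, and linear independence gives $\lambda=0$. This proves (c). □

## 5 Families of Reformulations

Different reformulations have different false M-stationary points. One might therefore accept a point only if it is M-stationary in each of several reformulations. For affine reformulations, the number required grows with the dimension.

**Theorem 5.1** *Let $n\ge3$, and let $P$ be a convex polyhedron whose tangent cone at $\bar y$ is*
$$K=\{y\in\mathbb R^n\mid|y_1|+\dots+|y_{n-1}|\le y_n\},$$
*for example the $\ell_1$ unit ball with $\bar y=-e_n$. Let $n-2$ affine reformulations of $\Lambda=\operatorname{gph}N_P$ be given. Then there are vectors $q$ and $\bar w^1,\dots,\bar w^{n-2}$ such that $\bar x=(\bar y,0)$ is not M-stationary for (4), while $(\bar x,\bar w^i)$ is M-stationary for the $i$-th reformulated program for every $i$.*

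**Proof.** Here $\mathcal Y=\{e_n\pm e_i\mid i<n\}$, and $\mathcal A$ consists of the vectors
$$a^I:=2\sum_{j\in I}e_j-\sum_{j=1}^ne_j,\qquad I\subseteq\{1,\dots,n-1\}.$$
The generator $y^i:=e_n+e_i$ is incident with $a^I$ if and only if $i\in I$.

For $t\in[-1,1]^{n-2}$, put $t_{n-1}:=-1$ and define $q(t)=(\xi,\eta)$ by
$$\xi_i=3t_i^-,\quad\eta_i=-\tfrac32(1-t_i^+)\quad(i<n),\qquad\xi_n=-1,\qquad\eta_n=-2-\sum_{i<n}\eta_i .$$
Then
$$\xi^T(e_n-e_i)<0,\qquad\xi^Ty^i=-1+3t_i^-,\qquad\eta^Ta^I=2-3\sum_{j\in I}(1-t_j^+).$$
In particular $\xi^Ty^{n-1}=\eta^Ta^\emptyset=2$, so $\xi\notin K^\circ$ and $\eta\notin K$. If $\xi^Ty^i\ge0$, then $t_i<0$, and so $\eta^Ta^I\le-1$ whenever $i\in I$. Thus $q(t)\in W$ for all $t$.

For $i\le n-2$, Lemma 3.2(c) provides a $\bar w^i$ at which the model of the $i$-th reformulation satisfies $(y^i,a^{\{i\}})\in L_i\subseteq\Gamma_K$. Let $M_i$ be its other cone, and consider the closed set
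$$Z_i:=\{t\in[-1,1]^{n-2}\mid q(t)\in M_i\}.$$
The pair $(\xi^Ty^i,\eta^Ta^{\{i\}})$ equals $(2,-1)$ on the facet $t_i=-1$ and $(-1,2)$ on the facet $t_i=1$. By Lemma 4.1(b), every path in the cube between these facets meets $Z_i$.

A classical argument from dimension theory [9] now gives a common point of the $Z_i$. The connected components of $[-1,1]^{n-2}\setminus Z_i$ are relatively open and path connected, so none meets both facets. Put $h_i:=-\operatorname{dist}(\cdot,Z_i)$ on those that meet the facet $t_i=-1$, and $h_i:=\operatorname{dist}(\cdot,Z_i)$ elsewhere. These functions are continuous and satisfy the assumptions of Theorem 2.5(b).

At a common zero $t$, the vector $q(t)$ lies in every $M_i$. It does not lie in $N_\Lambda(\bar x)$, by Lemma 4.1(a). □

**Example 5.2** Let $n=3$ and $P=K$. For the KKT system, $(\xi,\eta)\in M$ at the origin means that $\xi=\sum_I\kappa_Ia^I$, where $\kappa_I=0$ if $\eta^Ta^I>0$, and $\kappa_I\ge0$ if $\eta^Ta^I<0$. The path above meets $M$ at $t=1/3$. There $\eta$ takes the values $2,0,-1,-3$ on $a^\emptyset,a^{\{1\}},a^{\{2\}},a^{\{1,2\}}$, and
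$$\xi=(0,3,-1)=-a^{\{1\}}+\tfrac12a^{\{2\}}+\tfrac32a^{\{1,2\}}.$$
One may instead use the KKT system of $y\in N_{K^\circ}(u)$. This removes the false M-stationary point at $t=1/3$ and creates one at $t=-1/3$.

The objective in Theorems 4.5 and 5.1 must be allowed to depend on the reformulations, as our last result shows.

**Proposition 5.3** *For every convex polyhedral cone $K$ there is a finite family of affine reformulations of $\Gamma_K$ with the following property. For each $q\notin N_{\Gamma_K}(0)$, some member of the family has $q\notin M$ at all feasible points $(0,\bar w)$.*

**Proof.** Number the components $\Sigma_1,\dots,\Sigma_k$, and fix a finite generating set $\mathcal G_j$ of each. Given $q\notin N_{\Gamma_K}(0)$, we choose for each $j$ a subset $\mathcal H_j\subseteq\mathcal G_j$ and a generator $r_j$ of some component with $q^Tr_j>0$.

If $q$ is positive on an element of $\mathcal G_j$, take that element as $r_j$ and put $\mathcal H_j:=\emptyset$. Otherwise put $\mathcal H_j:=\{v\in\mathcal G_j\mid q^Tv<0\}$, and let $x$ be a relative interior point of $\Sigma_j\cap q^\perp$. Since $q\notin\hat N_{\Gamma_K}(x)$, some component containing $x$ has a generator $r_j$ with $q^Tr_j>0$. That component is a face of $K\times K^\circ$, so it contains all of $\Sigma_j\cap q^\perp$.

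Consider the system
$$\begin{gathered}x-\sum_j\Big(\tau_jr_j+\sum_{v\in\mathcal G_j}\mu_{jv}v\Big)=0,\\ \tau_j\ge0,\qquad\mu_{jv}\ge0\ \ (v\in\mathcal G_j\setminus\mathcal H_j),\qquad(\mu_{jv},\tau_j)\in C\ \ (v\in\mathcal H_j),\\ \tau_j+\sum_v\mu_{jv}-m_j\le0,\qquad(m_j,\ m_1+\dots+m_{j-1})\in C\ \ (j\ge2).\end{gathered}$$
At most one $m_j$ is positive, so only that index contributes to $x$. If $\tau_j=0$, we obtain exactly the points of $\Sigma_j$. If $\tau_j>0$, then $x\in\Gamma_K$ by the choice of $r_j$. Hence the system is a reformulation of $\Gamma_K$. Only finitely many such systems arise as $q$ varies.

Suppose that $q\in M$. The multiplier lies in $N_D(0)$, and its part belonging to the equation is $q$. Let $\rho_j\ge0$ and $(\alpha_j,\beta_j)$ be its parts belonging to the last line, and put $\alpha_1:=0$. Stationarity with respect to $m_j$ reads
$$\rho_j=\alpha_j+\sum_{i>j}\beta_i .$$
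If all $\rho_j$ were positive, we would obtain $\alpha_j>0$ and $\beta_j=0$ successively for $j=k,\dots,2$, and then $\rho_1=0$. So some $\rho_j$ vanishes.

For this $j$ and $v\in\mathcal H_j$, stationarity with respect to $\mu_{jv}$ shows that the first multiplier of the pair $(\mu_{jv},\tau_j)$ equals $q^Tv<0$. Its second multiplier is therefore nonpositive. Stationarity with respect to $\tau_j$ now gives $q^Tr_j\le0$, a contradiction. □

## 6 Final Remarks

For variational inequalities over convex polyhedra, reformulating the graph of the normal cone mapping recovers the disjunctive theorem of [6] from its complementarity version exactly when the polyhedron is simple. In that case the KKT system already does so.

Two quantitative questions remain open. For the cone in Theorem 5.1, the least size of a family as in Proposition 5.3 is finite and at least $n-1$, but we have no matching upper bound. We also do not know whether, for a nonsimplicial pointed and full-dimensional cone, the false linear objectives of every affine reformulation must contain an open set.

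## References

[1] L. Adam, R. Henrion, and J. V. Outrata, *On M-stationarity conditions in MPECs and the associated qualification conditions*, Mathematical Programming, 168 (2018), pp. 229–259.

[2] M. Benko and P. Mehlitz, *On implicit variables in optimization theory*, Journal of Nonsmooth Analysis and Optimization, 2 (2021), arXiv:2008.08677.

[3] F. E. Browder, *On continuity of fixed points under deformations of continuous mappings*, Summa Brasiliensis Mathematicae, 4 (1960), pp. 183–191.

[4] S. Dempe and J. Dutta, *Is bilevel programming a special case of a mathematical program with complementarity constraints?*, Mathematical Programming, 131 (2012), pp. 37–48.

[5] A. L. Dontchev and R. T. Rockafellar, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM Journal on Optimization, 6 (1996), pp. 1087–1105.

[6] M. L. Flegel, C. Kanzow, and J. V. Outrata, *Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints*, Set-Valued Analysis, 15 (2007), pp. 139–162. Numbers refer to Preprint 256, University of Würzburg, October 2004.

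[7] H. Gfrerer and J. J. Ye, *New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis*, SIAM Journal on Optimization, 27 (2017), pp. 842–865.

[8] F. Harder, *New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints*, arXiv:2109.01623, 2021.

[9] W. Hurewicz and H. Wallman, *Dimension Theory*, Princeton University Press, Princeton, 1941.

[10] W. Kulpa, *The Poincaré–Miranda theorem*, American Mathematical Monthly, 104 (1997), pp. 545–550.

[11] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
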